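# Neural Collapse under the Square Loss from One Matrix Product

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Neural Collapse theorem of Xu, Rangamani, Liao, Galanti and Poggio. The theorem concerns bias-free classifiers trained on balanced data with the square loss, weight normalization and positive weight decay, using class-balanced minibatches smaller than the dataset. It states that a nonzero network has all four Neural Collapse properties if every minibatch gradient vanishes and the training outputs are a common multiple of the centered labels. Our proof evaluates one matrix product in two ways. This identifies the Gram matrix of the classifiers with the label matrix, up to scale, without computing a Lagrange multiplier or a full-batch gradient. Under the same condition on the outputs, the argument also gives an exact formula for the mean squared stochastic gradient of the last layer.

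## 1 Introduction

Late in training, the last layer of a deep classifier often takes a very regular form. The features of each class merge into one point, these points form a regular simplex, and the classifiers point to its vertices. Papyan, Han and Donoho [2] named this phenomenon Neural Collapse (NC). It also occurs under the square loss [3].

Xu, Rangamani, Liao, Galanti and Poggio [1, Theorem 6] proved that NC holds at the convergence points of Stochastic Gradient Descent (SGD) that *symmetrically quasi-interpolate* balanced data, meaning that the outputs equal the centered labels times a common factor. We take this as the main theorem of [1]. The results of that paper on generalization and rank are separate and are not treated here.

The proof in [1] solves for the Lagrange multiplier of the normalization constraint and expands the gradient row by row. It compares two batches to collapse each class, then averages over a partition of the data to obtain self-duality. Three more calculations build the simplex: the norms of the classifiers, their inner products with the global mean, and their mutual angles. The decision rule is quoted from [2].

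Does the simplex have to be built at all? The matrix of centered labels is already the Gram matrix of a regular simplex, so it is enough to transfer it to the classifiers. Let $V_L$ be the last layer, $H$ the matrix of class means in a batch, and $P$ the centering projection. Stationarity determines $HP$ up to scale, and quasi-interpolation determines $V_LH$. The transfer is then the identity
$$V_L(HP)=(V_LH)P .$$

**Contributions**

- We prove Theorem 6 of [1], with all four conclusions, from this identity and the comparison of two batches used in [1]. The multiplier computation, the partition and the three geometric calculations are no longer needed. The proof invokes no outside result. The binary theorem [1, Theorem 5] follows in the same way.
- Under symmetric quasi-interpolation, but without assuming convergence, we express the mean squared last-layer gradient as a weighted sum of the within-class variance and the squared error in self-duality.

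## 2 Related Work

The closest work derives NC from the equilibrium equations of normalized homogeneous networks. Poggio and Liao [4] proposed this route. Rangamani and Banburski-Fahey [5] obtained NC from symmetric quasi-interpolation, and [1] contains the version proved here. Our step-by-step comparison is with [1], and we know of no shorter earlier proof of its theorem. We keep two of its ideas: inserting quasi-interpolation into the last-layer equation, and exchanging one sample in a batch.

A second line of work treats the features as free variables [3, 6, 7, 8]. Multiplying a stationarity equation by the weight matrix to produce a Gram matrix is a standard device there (see, for instance, [7]), and we borrow it. Ziyin, Chuang, Galanti and Poggio [11] use similar manipulations. For quasi-interpolating classifiers with isotropic loss gradients, they show that NC is equivalent to a set of alignment relations among weights, features and gradients. The deduction of the nearest-center rule from the other NC properties is due to [2]; we include its one-line proof.

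Jacot, Súkeník, Wang and Mondelli [9] prove approximate collapse for wide networks ending in several linear layers. Wu and Mondelli [10] bound the within-class variability of a three-layer mean-field network through its loss and gradient norm. These results avoid exact quasi-interpolation, but they require particular architectures and do not contain the theorem of [1].

## 3 Problem Setup

This section fixes the model of [1] and records its two relevant equilibrium equations.

### 3.1 Assumptions

The network computes
$$\rho f_V(x)=\rho V_Lh(x),\qquad \rho>0,\qquad \|V_L\|_F=1,$$
where $h(x)\in\mathbb R^p$ is the last-layer feature vector. In [1], $h$ is a ReLU network with normalized weights $V_1,\dots,V_{L-1}$. Our proofs allow any feature map. The condition $\rho>0$ excludes the zero network, and the weight decay parameter is $\lambda>0$.

### 3.2 Classification with the Square Loss

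For binary classification, the labels are $y=\pm1$ and each batch is a single sample.

For multiclass classification, there are $C\ge2$ classes with $N$ inputs $x_{c1},\dots,x_{cN}$ each. A batch is any choice of $b$ samples from each class, so its size is $B=bC$. The label $\hat e_c\in\mathbb R^C$ has entry $1$ in position $c$ and $-1/(C-1)$ elsewhere. We write
$$P=I-\tfrac1C\mathbf 1\mathbf 1^\top,\qquad E=[\hat e_1,\dots,\hat e_C]=\tfrac{C}{C-1}P .$$
Thus $EP=E$, $E\mathbf 1=0$ and $\operatorname{Tr}E=C$.

In both cases, the Lagrangian on a batch $S'$ is
$$\mathcal L_{S'}=\frac1B\sum_{(x,y)\in S'}\|y-\rho f_V(x)\|^2+\lambda\rho^2+\sum_{k=1}^L\nu_k\big(\|V_k\|_F^2-1\big).$$
As in [1], a *convergence point of SGD* is a point $(\rho,V)$ at which the derivatives of $\mathcal L_{S'}$ in $\rho$ and $V$ vanish for every batch. The equations for $V_L$ and $\rho$ are
$$\frac{\rho}{B}\sum_{(x,y)\in S'}\big(y-\rho f_V(x)\big)h(x)^\top=\nu_LV_L, \tag{1}$$
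$$\frac1B\sum_{(x,y)\in S'}\big\langle y-\rho f_V(x),\,f_V(x)\big\rangle=\lambda\rho . \tag{2}$$
The multiplier $\nu_L$ may be any real number and may depend on the batch.

**Property 1** (Symmetric Quasi-interpolation). *There is a scalar $\alpha$ such that $\rho f_V(x)=\alpha y$ for every training pair $(x,y)$.*

This is Property 1 of [1] in the binary case. In the multiclass case it is Property 2 of [1], in the form used in Equation (40) there. The first remark in Section 4.2 shows that the factor must be common to all samples.

Under Property 1, Equation (2) reads $\alpha(1-\alpha)\|y\|^2=\lambda\rho^2$, since all labels have the same norm. At a convergence point we therefore have
$$0<\alpha<1 . \tag{3}$$
This is our only use of Equation (2). Theorems 1 and 2 below thus also hold when only $V_L$ has converged, provided that (3) is assumed.

## 4 Neural Collapse

Let $\mu_c$ be the mean training feature of class $c$. Set
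$$\mu_G=\frac1C\sum_c\mu_c,\qquad M=[\mu_1-\mu_G,\dots,\mu_C-\mu_G].$$
A family of $C$ nonzero vectors is a *simplex equiangular tight frame* (ETF) if the vectors have equal norms and pairwise cosines $-1/(C-1)$. Equivalently, their Gram matrix is a positive multiple of $E$. The four conditions of Neural Collapse are as follows.

- **NC1 (Variability collapse).** $h(x_{cn})=\mu_c$ for all $c$ and $n$.
- **NC2 (Simplex ETF).** The columns of $M$ form a simplex ETF.
- **NC3 (Self-duality).** $V_L^\top=M/\|M\|_F$.
- **NC4 (Nearest center classification).** $\arg\max_c f_V^{(c)}(x)=\arg\min_c\|h(x)-\mu_c\|$ for every input $x$.

### 4.1 Binary Classification

The scalar case shows the idea. Here $V_L=v^\top$ for a unit vector $v$, and the two class means are $\mu_+$ and $\mu_-$.

**Theorem 1** ([1, Theorem 5]). *Let $\rho,\lambda>0$, and let $(\rho,V)$ be a convergence point of SGD with batch size $1$ that satisfies Property 1. Then every training pair obeys*
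$$h(x)=\frac{\alpha}{\rho}\,y\,v .$$
*Hence the features equal their class means, $\mu_+=-\mu_-=(\alpha/\rho)v$, and the sign of $f_V$ selects the nearer mean on every input.*

*Proof.* The residual $(1-\alpha)y$ is nonzero, so (1) gives $h(x)=tv$ for some scalar $t$. Multiplying by $v^\top$ gives $t=\alpha y/\rho$. For an arbitrary input,
$$\|h(x)-\mu_-\|^2-\|h(x)-\mu_+\|^2=4(\alpha/\rho)f_V(x).\qquad\square$$

### 4.2 Multiclass Classification

With several classes we multiply by $V_L$ in place of $v^\top$. The statement in [1] takes $B=bC$ to be a divisor of $N$. We need only the weaker condition $b<N$.

**Theorem 2** ([1, Theorem 6]). *Let $\rho,\lambda>0$ and $1\le b<N$. Let $(\rho,V)$ be a convergence point of SGD with balanced batches of size $bC$ that satisfies Property 1. Then NC1–NC4 hold. Moreover, with $\gamma=\alpha C/\rho>0$,*
$$M=\gamma V_L^\top,\qquad V_LV_L^\top=E/C .$$

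*Proof.* Fix a batch, and let column $c$ of $H\in\mathbb R^{p\times C}$ be the mean feature of its samples from class $c$. By Property 1, the left side of (1) is $\frac{\rho(1-\alpha)}{C}EH^\top$, which by (3) is a positive multiple of $(HP)^\top$. Stationarity and Property 1 therefore give, for some scalar $t$,
$$HP=tV_L^\top,\qquad V_LH=\frac{\alpha}{\rho}E .$$
Evaluating $V_LHP$ in both ways yields $tV_LV_L^\top=(\alpha/\rho)E$. Taking traces and using $\|V_L\|_F=1$ gives $t=\gamma$. Hence, for every batch,
$$V_LV_L^\top=E/C,\qquad HP=\gamma V_L^\top . \tag{4}$$

*NC1.* Take two samples $x,x'$ of class $c$. Since $b<N$, some batch contains $x$ but not $x'$. Replacing $x$ by $x'$ changes $HP$ by $\frac1b\big(h(x')-h(x)\big)(Pe_c)^\top$, where $e_c$ is the $c$-th coordinate vector. This change is zero by (4), and $Pe_c\neq0$. So $h(x)=h(x')$.

*NC2 and NC3.* By NC1, $HP=M$. Thus (4) gives $M=\gamma V_L^\top$, $\|M\|_F=\gamma$ and $M^\top M=(\gamma^2/C)E$.

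*NC4.* We have $\mu_c=\mu_G+\gamma V_L^\top e_c$ and $V_L\mu_G=\frac{\alpha}{\rho C}E\mathbf 1=0$. For every input $x$, it follows that
$$\|h(x)-\mu_c\|^2=\|h(x)-\mu_G\|^2+\gamma^2/C-2\gamma f_V^{(c)}(x).$$
Only the last term depends on $c$, and $\gamma>0$. $\square$

**Remarks**

- *The common factor is necessary.* Property 2 of [1] is written with a proportionality sign, while its proof of Theorem 6 uses a single $\alpha$. With sample-dependent factors the theorem would be false. Take a two-layer ReLU network with $C=N=2$, $b=1$, $\rho=2$, $\lambda=1/9$, $V_1=(1,-1)^\top/\sqrt2$ and $V_2=E/2$. Let the inputs be $\sqrt2\,t$ in class 1 and $-\sqrt2\,t$ in class 2, for $t\in\{1/3,2/3\}$. The features are $te_c$ and the outputs are $t\hat e_c$. Each sample gradient depends on $t$ only through $t(1-t)=2/9$, and all batch gradients vanish with $\nu_1=\nu_2=4/9$. Yet NC1 fails.

- *Property 1 is a hypothesis, here and in Theorem 6 of [1].* Lemma 7 of [1] argues for it separately by appeal to expressivity. One precise form of that argument is the following. Suppose that $\|f_V(x)\|\le R$ on the training set for all normalized weights, where $R>0$. Suppose also that some normalized weights give $f_V(x)=Ry/\|y\|$ on every training pair. The regularized loss is at least
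$$\max(\|y\|-\rho R,0)^2+\lambda\rho^2 .$$
This bound is minimized only at $\rho R=\alpha\|y\|$ with $\alpha=R^2/(R^2+\lambda)$, and the assumed weights attain it. At any global minimizer, each output is therefore the point nearest to $y$ in the ball of radius $\alpha\|y\|$, namely $\alpha y$. Theorem 2 does not use this remark.

## 5 SGD Noise and the Distance to Collapse

SGD with weight decay is generically expected to keep fluctuating [1, Section 6], so it is useful to know what remains of (4) away from convergence. Let $G_{S'}$ be the gradient of $\mathcal L_{S'}$ in $V_L$, with the multiplier chosen as in [1] to make it orthogonal to $V_L$. Define the within-class variances
$$s_c^2=\frac1N\sum_n\|h(x_{cn})-\mu_c\|^2,\qquad \operatorname{Tr}\Sigma_W=\frac1C\sum_cs_c^2 .$$

**Theorem 3.** *In the multiclass setting, let $\rho>0$, $N\ge2$ and $1\le b\le N$. Suppose that Property 1 holds with $0<\alpha<1$. Set $\gamma=\alpha C/\rho$ and $\kappa=2\rho(1-\alpha)/(C-1)$. For a uniformly random balanced batch,*
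$$\frac{\mathbb E\|G_{S'}\|_F^2}{\kappa^2}=\|M-\gamma V_L^\top\|_F^2+\frac{(C-1)(N-b)}{b(N-1)}\operatorname{Tr}\Sigma_W . \tag{5}$$

*Proof.* The gradient of the data term is $-\kappa(HP)^\top$. Its inner product with $V_L$ is $-\kappa\operatorname{Tr}(V_LHP)=-\kappa\gamma$. Removing this component leaves
$$G_{S'}=-\kappa\,(HP-\gamma V_L^\top)^\top .$$
Since $\mathbb E[HP]=M$, the left side of (5) equals $\|M-\gamma V_L^\top\|_F^2+\mathbb E\|HP-M\|_F^2$.

The deviations $d_c=He_c-\mu_c$ are independent and have mean zero, so
$$\mathbb E\|HP-M\|_F^2=\sum_{c,c'}P_{cc'}\,\mathbb E\langle d_c,d_{c'}\rangle=\frac{C-1}{C}\sum_c\mathbb E\|d_c\|^2 .$$
It remains to apply the classical variance calculation for sampling without replacement. The centered features of class $c$ sum to zero, so two distinct draws have mean inner product $-s_c^2/(N-1)$. Hence
$$\mathbb E\|d_c\|^2=\frac{s_c^2}{b^2}\left(b-\frac{b(b-1)}{N-1}\right)=\frac{N-b}{b(N-1)}\,s_c^2 ,$$
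which gives (5). $\square$

## 6 Summary

**Neural Collapse** At a nonzero convergence point of balanced minibatch SGD with positive weight decay and symmetric quasi-interpolation, the product $V_LHP$ is a multiple of both $V_LV_L^\top$ and $E$. This gives the simplex. Its trace shows that the centered class means are the same in every batch, which collapses the classes when $b<N$. Self-duality and the nearest-center rule follow directly.

**Remarks**

- Equation (5) gives a converse. Under Property 1 with $0<\alpha<1$ and $b<N$, the last layer is stationary on all batches if and only if NC1 holds and $M=\gamma V_L^\top$.
- The variance term in (5) disappears at $b=N$. The full-batch last-layer equation then constrains only the class means, which explains why minibatches are needed for NC1.

**Conclusion** The simplex in this theorem is inherited from the labels, and the collapse within classes comes from the freedom to change the batch. Whether training reaches a point satisfying the hypotheses is a separate question, which we have not addressed.

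## References

[1] M. Xu, A. Rangamani, Q. Liao, T. Galanti and T. Poggio. Dynamics in deep classifiers trained with the square loss: normalization, low rank, neural collapse, and generalization bounds. *Research*, 2023.

[2] V. Papyan, X. Y. Han and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117(40):24652–24663, 2020.

[3] X. Y. Han, V. Papyan and D. L. Donoho. Neural collapse under MSE loss: proximity to and dynamics on the central path. *ICLR*, 2022.

[4] T. Poggio and Q. Liao. Explicit regularization and implicit bias in deep network classifiers trained with the square loss. arXiv:2101.00072.

[5] A. Rangamani and A. Banburski-Fahey. Neural collapse in deep homogeneous classifiers and the role of weight decay. *ICASSP*, 2022.

[6] D. G. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

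[7] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam and Q. Qu. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375.

[8] J. Zhou, X. Li, T. Ding, C. You, Q. Qu and Z. Zhu. On the optimization landscape of neural collapse under MSE loss: global optimality with unconstrained features. arXiv:2203.01238.

[9] A. Jacot, P. Súkeník, Z. Wang and M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. *ICLR*, 2025. arXiv:2410.04887.

[10] D. Wu and M. Mondelli. Neural collapse beyond the unconstrained features model: landscape, dynamics, and generalization in the mean-field regime. arXiv:2501.19104.

[11] L. Ziyin, I. Chuang, T. Galanti and T. Poggio. Formation of representations in neural networks. *ICLR*, 2025. arXiv:2410.03006.
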